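# Online Optimal Control with Affine Constraints without Strong Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online control of a known linear system under hard affine constraints, bounded random disturbances, and adversarial convex costs. Existing guarantees compete with linear policies that are both safe and strongly stable, and they deteriorate as the closed loop becomes slow or ill-conditioned. We show that, for zero-mean disturbances, safety of the benchmark suffices. Our algorithm satisfies the constraints for every admissible disturbance sequence and has policy regret $\tilde O(\sqrt{ndT})$ against all safe linear policies. Here $n$ is the state dimension, $d$ is the rank of the constraints, and $T$ is the horizon. With costs measured in the units of the constraints, the bound contains no decay rate and no norm of any system matrix. It is optimal up to logarithms when either $n$ or $d$ is fixed. We also show that the worst-case regret becomes linear if the disturbances are biased, or if the actions must be affine in the disturbances.

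## 1 Introduction

Many constrained systems combine fast and slow dynamics. The air in a room responds within minutes and the walls within days. A power converter responds almost instantly, while the reservoir behind it takes months to fill. When prices and targets change online, the slowest time constant may be as long as the whole period of operation.

Li, Das, and Li (2021) formulated online control with hard affine constraints and proposed Online Gradient Descent with Buffer Zones (OGD-BZ). It never violates the constraints, and it has $\tilde O(\sqrt T)$ regret against the linear policies that are safe and $(\kappa,\gamma)$-strongly stable. Strong stability makes the effect of a disturbance decay like $\kappa^2(1-\gamma)^t$. The regret bound is polynomial in $\kappa$ and $1/\gamma$, so a single slow mode can make it vacuous.

However, safety is itself a form of stability, since it bounds the $\ell_1$ norm of the impulse response of each constrained quantity. It does not provide a rate of decay. This leads to the following question.

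*Q: is safety of the benchmark enough for $\tilde O(\sqrt T)$ regret, uniformly over all plants of a given dimension?*

**Our Contributions.** We show that the answer is yes for zero-mean disturbances. Our algorithm, Online Gradient Descent with Anchors and Buffers (OGD-AB), rests on three ideas.

Firstly, a safe closed loop of order $n$ has energy at most $n/\tau$ beyond lag $\tau$. A slow mode may consume the whole worst-case constraint budget, but its random fluctuations are small.

Secondly, this decay is too weak for the usual slow-variation argument. We therefore pull the gradient iterate toward its own past values at all dyadic lags. This creates a negative regret term that pays for movement on every time scale at once.

Thirdly, the buffer zone grows and shrinks with this movement, and each policy update is tested against the disturbances that actually occurred. The test guarantees safety with certainty, and with high probability it never intervenes.

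We complement the upper bound with three lower bounds. They show that the dependence on each dimension, the zero-mean assumption, and the nonlinearity introduced by the test are all needed.

**Related Work.**

*Online control with constraints.* The bound of Li, Das, and Li (2021) is $\tilde O(n^3m^{1.5}k^{0.5}\sqrt T)$ for $m$ inputs and $k$ constraints. Jiang, Hutchinson, and Alizadeh (2025) obtain $\tilde O(n^{1.5}m^{1.5}\sqrt T)$ for convex constraints and adversarial disturbances. Both bounds hide polynomials in $\kappa$, $1/\gamma$, and system norms. Asgari and Neely (2026) study a scalar storage system, with bounds that grow with its time constant. These results allow biased disturbances, for which Theorem 3 excludes a bound like ours.

*Long memory.* Without constraints, Kumar, Dean, and Kleinberg (2023) use weighted norms to sharpen the analysis of Agarwal et al. (2019). Closest to our question, Xu (2026) competes with an $\ell_1$ ball of responses that have no common decay rate. That result does not enforce hard constraints, and it depends on the plant through the cost of steering between trajectories. No such quantity appears in our bound.

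*Techniques.* We use the response parameterization of system level synthesis (Anderson et al. 2019). Comparing system norms through Hankel matrices is classical (Boyd and Doyle 1987; Hanzon 1992), and Lemma 1 is an estimate of that kind. Negative regret terms are a familiar way to cancel variation terms (Chiang et al. 2012). Accepting a new command only if it can be held safely is the principle of reference governors (Gilbert, Kolmanovsky, and Tan 1995). To our knowledge, the anchored update, the buffer adapted to it, and the resulting plant-independent guarantee are new.

**Notations and Conventions.** For a matrix $Z$, $Z_i$ is its $i$th row. For a list of matrices $\Phi=(\Phi_1,\dots,\Phi_T)$, $\Phi_{s,i}$ is the $i$th row of $\Phi_s$. Superscripts on lists index stages. The notation $\tilde O$ omits logarithms of $T$ and $k$.

## 2 Problem Formulation

Consider the known system
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t,\qquad x_0=0,$$
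with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^k$, and $w_t\in[-1,1]^q$. The matrix $E$ has full column rank, so $w_{t-1}$ is known at stage $t$. Let $\mathcal Y$ be the range of $[C\ D]$ and let $d=\dim\mathcal Y$, where $1\le d\le\min(k,n+m)$.

At each stage $0\le t\le T$, the agent sees $x_t$, chooses $u_t$, and then learns a function $c_t$ and pays $c_t(y_t)$.

**Definition 1 (Safe controller).** A controller is *safe through stage $N$* if $\|y_t\|_\infty\le1$ for all $t\le N$ and all disturbance sequences in $[-1,1]^q$. An online algorithm is *safe* if it is safe through stage $T$.

**Benchmark Policy and Policy Regret.** Our benchmark class is
$$\mathcal K=\{K:\ u_t=-Kx_t\text{ is safe through stage }2T\}.$$
It contains every gain that is safe forever, and it has no stability requirement. The horizon $2T$ excludes gains whose outputs explode just after the game ends. With $J_T=\mathbb E\sum_{t=0}^Tc_t(y_t)$, define
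$$\mathrm{Reg}(\mathcal A)=J_T(\mathcal A)-\inf_{K\in\mathcal K}J_T(K).$$

**Assumptions and Definitions.**

**Assumption 1.** The $w_t$ are independent, with known laws and mean zero. We fix $\sigma>0$ such that $\mathbb Ee^{\langle a,w_t\rangle}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a$ and $t$.

By Hoeffding's lemma, $\sigma=1$ is valid when the coordinates are independent, and $\sigma=\sqrt q$ is always valid. As in OGD-BZ, the laws are used to compute subgradients of expected costs.

**Assumption 2.** The functions $c_t:\mathbb R^k\to\mathbb R$ are fixed before play, convex, and $G$-Lipschitz with respect to $\|\cdot\|_\infty$.

**Assumption 3.** For some $\epsilon\in(0,1]$, a gain $K_*\in\mathcal K$ keeps $\|y_t\|_\infty\le1-\epsilon$ for all $t\le T$ and all disturbance sequences.

**Remark 1.** To obtain the model of Li, Das, and Li (2021), take $E=\bar wI$ and divide each row of $D_xx\le d_x$ and $D_uu\le d_u$ by its right-hand side. For a linear policy, the resulting one-sided constraints are equivalent to two-sided ones, because the disturbance set is symmetric. Assumption 3 is then their strict safety assumption in relative units.

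If the constraint set lies in a ball of radius $R$ about the origin and a convex cost is $G_0$-Lipschitz on it, that cost satisfies Assumption 2 with $G=G_0R$, after extension outside the feasible outputs. Thus $G$ measures how much the cost can vary across the constraint set.

## 3 Preliminaries

### 3.1 System Responses

A list $\Phi=(\Phi_1,\dots,\Phi_T)$ of $k\times q$ matrices is *achievable* if there are matrices $X_s,U_s$ with
$$X_1=E,\qquad X_{s+1}=AX_s+BU_s,\qquad \Phi_s=CX_s+DU_s.$$
Achievable lists form an affine space. A gain $K$ has the achievable response $\Phi_s(K)=(C-DK)(A-BK)^{s-1}E$, and it produces $y_t=\sum_{s\le t}\Phi_s(K)w_{t-s}$. Maximizing over the disturbances shows that $K$ is safe through stage $N$ exactly when
$$\sum_{s\le N}\|\Phi_{s,i}(K)\|_1\le1\quad\text{for all }i.\tag{1}$$

Different disturbances may be given different responses. Suppose that at each stage $r\ge1$ we *assign* to $w_{r-1}$ an achievable list $\hat\Psi^r$, with associated matrices $X^r_s,U^r_s$. We play $u_0=0$ and
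$$u_t=\sum_{r=1}^tU^r_{t-r+1}w_{r-1}.\tag{2}$$
By induction, $x_t=\sum_{r\le t}X^r_{t-r+1}w_{r-1}$. Hence
$$y_t=\sum_{r=1}^t\hat\Psi^r_{t-r+1}w_{r-1}.\tag{3}$$

### 3.2 A Euclidean Norm for the Constraints

The theorem of Kiefer and Wolfowitz (1960) states that, for vectors $a_1,\dots,a_k$ spanning $\mathbb R^d$, there is a probability vector $\pi$ with $a_i^\top(\sum_j\pi_ja_ja_j^\top)^{-1}a_i\le d$ for all $i$. Apply it to the coordinate functionals on $\mathcal Y$ and put $\lambda=d\pi$. By Cauchy–Schwarz,
$$\sum_i\lambda_i=d,\qquad \|y\|_\infty^2\le\sum_i\lambda_iy_i^2\quad\text{for all }y\in\mathcal Y.\tag{4}$$

For matrices with columns in $\mathcal Y$, and for lists of such matrices, define the Euclidean norms
$$|Z|^2=\sum_i\lambda_i\|Z_i\|_2^2,\qquad \|\Phi\|^2=\sum_{s=1}^T(n+s)|\Phi_s|^2.$$
Applying (4) to each column gives $\|Z_i\|_2\le|Z|$ for every $i$. All inner products, subgradients, and projections of lists refer to $\|\cdot\|$.

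## 4 Online Algorithm Design

The algorithm learns a response in a convex set, mixes it with a strictly safe response, and tests the mixture before using it. The parameters $L,\eta,\Lambda,b$ are specified in Section 5.

**Step 1: A Search Space without a Decay Rate.** Let $\Omega$ be the set of achievable lists such that, for every row $i$,
$$\sum_{s=1}^T\|\Phi_{s,i}\|_1\le1,\qquad \sum_{s=1}^Ts\,\|\Phi_{s,i}\|_1^2\le n.\tag{5}$$
This set is convex and compact. The first inequality expresses safety. Lemma 1 shows that the second excludes no benchmark policy.

Fix $\Phi^*\in\Omega$ with $\sum_s\|\Phi^*_{s,i}\|_1\le1-\epsilon$ for all $i$. The response $\Phi(K_*)$ qualifies, and such a list can be found by convex programming without knowing $K_*$.

**Step 2: Gradient Descent with Anchors.** Define the convex function
$$f_t(\Phi)=\mathbb E\,c_t\Big(\sum_{s=1}^t\Phi_sw_{t-s}\Big).$$
Set $\Phi^t=\Phi^*$ for all $t\le1$. For $t\ge1$, choose $g_t\in\partial f_t(\Phi^t)$ by a fixed rule and update
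$$\Phi^{t+1}=\Pi_\Omega\big[\Phi^t-\eta g_t-P_t\big],\qquad P_t=\frac1{2L}\sum_{j=0}^{L-1}\frac{\Phi^t-\Phi^{t-2^j}}{2^j}.\tag{6}$$
The past iterates $\Phi^{t-2^j}$ are the anchors.

**Step 3: A Buffer Zone that Follows the Movement.** The coefficient at lag $s$ takes effect $s-1$ stages after it is assigned. We therefore measure its movement over a window of that length:
$$\Delta_t^2=\sum_{s=1}^T\ \max_{0\le\ell<s}|\Phi^t_s-\Phi^{t-\ell}_s|^2.$$
The proposed response is
$$\Psi^t=(1-\beta_t)\Phi^t+\beta_t\Phi^*,\qquad \beta_t=\min\{1,\ \Lambda(\sigma\Delta_t+b)\}.\tag{7}$$
It has a buffer zone of size $\epsilon\beta_t$, that is,
$$\sum_s\|\Psi^t_{s,i}\|_1\le1-\epsilon\beta_t\quad\text{for all }i.\tag{8}$$

**Step 4: A Test on the Realized Disturbances.** For $1\le t\le\tau\le T$, define
$$e_{t,\tau}=\sum_{r=1}^t\big(\Psi^r_{\tau-r+1}-\Psi^t_{\tau-r+1}\big)w_{r-1}.$$
This is the effect on $y_\tau$ of having used the earlier proposals in place of $\Psi^t$, and it is known at stage $t$. We accept $\Psi^t$ only if
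$$\|e_{t,\tau}\|_\infty\le\epsilon\beta_t\quad\text{for all }\tau=t,\dots,T.\tag{9}$$
The first proposal always passes, since $e_{1,\tau}=0$.

> **Algorithm 1: OGD-AB**
>
> Play $u_0=0$. For $t=1,\dots,T$:
>
> 1. Recover $w_{t-1}$ and compute $\Psi^t$ by (7).
> 2. If (9) has held at all stages $1,\dots,t$, accept $\Psi^t$.
> 3. Assign the most recently accepted response to $w_{t-1}$, and play (2).
> 4. Observe $c_t$ and update by (6).

**Remark 2.** The following heuristic motivates the anchors and is not used in the proofs. With stepsize $\eta$, the coefficients at lags near $1/\eta$ can be entirely out of date when they take effect. By (5), their fluctuations can have size about $\sqrt\eta$. A constant buffer of that size leads to $1/\eta+T\sqrt\eta$, which is at least of order $T^{2/3}$. With anchors, a large buffer is always accompanied by a negative regret term that pays for it.

**Remark 3.** Each stage solves a convex program whose size is polynomial in $T$ and the dimensions. On rapidly mixing systems this is more expensive than OGD-BZ, which can truncate its memory. Our guarantees assume an exact model and exact computation.

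## 5 Theoretical Results

**Preparation.** We use the following parameters. The quantity $\rho$ will bound the speed of the iterates.

**Definition 2.** Let
$$L=1+\lceil\log_2T\rceil,\qquad \Lambda=\frac{\sqrt{2\ln(4kT^3)}}{\epsilon},\qquad \eta=\frac{\sqrt{nd/T}}{3G\sigma\Lambda L},$$
$$\rho=\frac{2\eta G\sigma}{\sqrt n},\qquad b=4\Lambda\sigma\rho\sqrt{nL}.$$

**Safety of OGD-AB.**

**Theorem 1 (Safety).** *OGD-AB satisfies $\|y_t\|_\infty\le1$ for all $0\le t\le T$ and every disturbance sequence in $[-1,1]^q$.*

In particular, safety holds even if the laws given to the algorithm are wrong.

**Policy Regret Bound for OGD-AB.**

**Theorem 2 (Regret Bound).** *Under Assumptions 1–3, for every $T\ge1$,*
$$\mathrm{Reg}(\text{OGD-AB})\le33\,G\sigma\Lambda L\sqrt{ndT}+2G.$$
*The leading term is $\tilde O\big(G\sigma\epsilon^{-1}\sqrt{ndT}\big)$.*

**Discussions.** Given $G$, $\sigma$, and $\epsilon$, the system matrices enter only through $n$, $d$, and $\log k$. The plant may depend on $T$, and even the strictly safe gain may have time constants longer than the horizon. The bound is also unchanged by any linear change of state or input coordinates.

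**Remark 4.** The proof competes with every element of $\Omega$, and only Lemma 1 uses the meaning of $n$. Running the algorithm with a larger value in place of $n$ therefore enlarges the benchmark.

- The value $n+n_c$ covers all linear time-invariant controllers of order $n_c$ that start at rest and are safe through stage $2T$.
- The value $4n$ covers gains that are safe through stage $T$ and keep $\|y_t\|_\infty\le2$ through stage $2T$. This includes the benchmark of Li, Das, and Li (2021) once $T$ exceeds $1/\gamma$ times a logarithm of the problem parameters.

**Lower Bounds.** Call an algorithm *affine* if, for each cost sequence and each value of its random seed, its actions are affine functions of the disturbances. OGD-BZ is affine for every choice of memory, stepsize, and buffer, because its updates use only expected costs.

**Theorem 3 (Lower Bounds).** *The following statements hold with $G=1$, $\epsilon=1/2$, and scalar i.i.d. disturbances.*

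*(i) Let $p\ge1$, $h\ge0$, and $T\ge2p(h+1)$. There is a system with $n=(p+1)h+1$, $d=k=p+1$, and uniform $\pm1$ disturbances on which every algorithm has regret at least $\frac1{12}\sqrt{p(h+1)T}$ for some cost sequence.*

*Moreover, for each $T$ divisible by $32$, there is a system with $n=2$ and $k=4$ such that:*

*(ii) if the disturbances have mean $\mu>0$, every safe algorithm has regret at least $\mu^2T/128$ for some cost sequence;*

*(iii) if the disturbances are uniform on $\{-1,1\}$, every safe affine algorithm has regret at least $2^{-17}T$ for some cost sequence.*

Taking $p=1$ in (i) gives a lower bound of order $\sqrt{nT}$ with $d=2$. Taking $h=0$ gives order $\sqrt{dT}$ with $n=1$. In (iii), OGD-AB has regret $\tilde O(\sqrt T)$, so no retuning or sharper analysis of OGD-BZ could establish Theorem 2.

### 5.1 Proof of Theorem 1

We first check that the search space contains the benchmark. This also shows that $\Phi^*$ exists.

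**Lemma 1 (Safety bounds the memory).** *If $K\in\mathcal K$, then $\Phi(K)\in\Omega$. Moreover, every $\Phi\in\Omega$ satisfies $\|\Phi\|^2\le2nd$.*

*Proof.* Fix a row $i$. Let $h^l_s$ be the $l$th entry of $\Phi_{s,i}(K)$, and let $\alpha_l=\sum_{s\le2T}|h^l_s|$. By (1), $\sum_l\alpha_l\le1$.

The Hankel matrix $H=(h^l_{a+a'-1})_{a,a'\le T}$ factors through $\mathbb R^n$, so its rank is at most $n$. Its absolute row and column sums are at most $\alpha_l$, and hence so is its operator norm. For $s\le T$, the entry $h^l_s$ occupies $s$ positions of $H$. Therefore,
$$\sum_{s\le T}s\,(h^l_s)^2\le\|H\|_F^2\le n\alpha_l^2.$$
Minkowski's inequality gives
$$\Big(\sum_{s\le T}s\|\Phi_{s,i}(K)\|_1^2\Big)^{1/2}\le\sqrt n\sum_l\alpha_l\le\sqrt n.$$
Together with (1), this proves (5).

For the second claim, (5) implies $\sum_s(n+s)\|\Phi_{s,i}\|_2^2\le2n$. Multiply by $\lambda_i$ and sum over $i$. ∎

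*Proof of Theorem 1.* We have $y_0=0$. Fix $\tau\ge1$, and let $t\le\tau$ be the last stage up to $\tau$ whose proposal was accepted. For each $r\le\tau$, the response assigned to $w_{r-1}$ is $\Psi^{\min(r,t)}$. By (3),
$$y_\tau=\sum_{r=1}^\tau\Psi^t_{\tau-r+1}w_{r-1}+e_{t,\tau}.\tag{10}$$
The first term has $\ell_\infty$ norm at most $1-\epsilon\beta_t$ by (8). The second has norm at most $\epsilon\beta_t$ by (9). ∎

### 5.2 Proof of Theorem 2

Fix $K\in\mathcal K$ and put $V=\Phi(K)\in\Omega$. The costs at stage $0$ agree, so
$$J_T(\text{OGD-AB})-J_T(K)=\underbrace{\sum_{t=1}^T\big(\mathbb Ec_t(y_t)-f_t(\Phi^t)\big)}_{\text{Part i}}+\underbrace{\sum_{t=1}^T\big(f_t(\Phi^t)-f_t(V)\big)}_{\text{Part ii}}.$$
The sequences $\Phi^t,\Delta_t,\beta_t,\Psi^t$ do not depend on the realized disturbances, so they are deterministic. Lemmas 2–5 below are proved in Section 6.

**Bound on Part ii.** Define
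$$\mathcal E=\sum_{t=1}^T\sum_{j=0}^{L-1}2^{-j}\|\Phi^t-\Phi^{t-2^j}\|^2.$$

**Lemma 2 (Effect of the anchors).** *We have $\|\Phi^{t+1}-\Phi^t\|\le\rho$ for all $t\le T$, and*
$$\text{Part ii}\le\frac{6nd}\eta+2\eta G^2\sigma^2T-\frac{\mathcal E}{4L\eta}.$$

**Lemma 3 (Total movement).** $\sum_{t=1}^T\Delta_t^2\le2L\,\mathcal E$.

**Bound on Part i.** Changing the buffer also changes the response, and this contributes to $e_{t,\tau}$. The next lemma shows that the buffer changes slowly enough for the constant $b$ to cover that contribution.

**Lemma 4 (Regularity of the buffer).** *For $1\le r\le t\le T$, we have $|\Delta_t-\Delta_r|\le2\rho\sqrt{L(t-r)}$.*

**Lemma 5 (The test rarely intervenes).** *With probability at least $1-1/T$, condition (9) holds at every stage.*

Write $\tilde y_t=\sum_{s\le t}\Phi^t_sw_{t-s}$. On the event of Lemma 5, equation (10) gives
$$y_t-\tilde y_t=\beta_t\sum_{s\le t}(\Phi^*_s-\Phi^t_s)w_{t-s}+e_{t,t},$$
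so $\|y_t-\tilde y_t\|_\infty\le3\beta_t$. Outside this event, $\|y_t-\tilde y_t\|_\infty\le2$ by Theorem 1 and (5). Hence
$$\text{Part i}\le3G\sum_t\beta_t+2G\le3G\sigma\Lambda\sum_t\Delta_t+3G\Lambda bT+2G.$$

**Combining the two parts.** By Lemmas 2 and 3,
$$\text{Part i}+\text{Part ii}\le\frac{6nd}\eta+2\eta G^2\sigma^2T+3G\Lambda bT+\sum_{t=1}^T\Big(3G\sigma\Lambda\Delta_t-\frac{\Delta_t^2}{8L^2\eta}\Big)+2G.$$
Maximizing over $\Delta_t$ bounds each summand by $18\eta(G\sigma\Lambda L)^2$. Also, $3G\Lambda b=24\eta(G\sigma\Lambda)^2\sqrt L$. Since $\Lambda,L\ge1$, the total is at most
$$\frac{6nd}\eta+44\,\eta\,(G\sigma\Lambda L)^2T+2G.$$
Substituting $\eta$ gives the constant $18+44/3<33$. ∎

### 5.3 Proof of Theorem 3

**Proof of (i).** We adapt the block construction used for delayed feedback and for memory (Weinberger and Ordentlich 2002; Kumar, Dean, and Kleinberg 2023).

Let $u_t\in\mathbb R^p$. Let the state be the shift register holding $w_{t-1},\dots,w_{t-h-1}$ and $u_{t-1},\dots,u_{t-h}$. Set $y_t=\frac12(w_{t-h-1},u_{t-h})$. The zero gain has margin $1/2$. For each $\theta\in\{-1,1\}^p$, the policy $u_t=\theta w_{t-1}$ belongs to $\mathcal K$.

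Put
$$N=\Big\lfloor\frac{T-h}{p(h+1)}\Big\rfloor\ge\frac T{4p(h+1)}.$$
Starting at stage $h+1$, form $pN$ consecutive blocks of length $h+1$, and allot $N$ blocks to each input coordinate. Give each block an independent uniform sign $\varsigma$. In a block allotted to coordinate $i$, the cost is
$$\tfrac14\,|w_{t-h-1}+\varsigma\,u_{t-h,i}|,$$
which is a 1-Lipschitz convex function of $y_t$. All other costs are zero.

Every action charged in a block is chosen before the first cost of that block is revealed, so it is independent of the block's sign. Since $|w+u|+|w-u|\ge2$ when $|w|=1$, the algorithm pays at least $1/4$ per charged stage in expectation.

The policy $\theta$ pays $(1+\varsigma\theta_i)/4$ per charged stage. By Khintchine's inequality, a sum of $N$ independent uniform signs has expected absolute value at least $\sqrt{N/2}$. Choosing $\theta$ in hindsight, the regret averaged over the signs is at least
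$$\tfrac14\,p(h+1)\sqrt{N/2}\ge\tfrac1{12}\sqrt{p(h+1)T}.$$
Some fixed choice of signs gives at least this regret.

**The system for (ii) and (iii).** The state is $(\xi,\zeta)$, the action is $(u,v)$, and
$$\xi_{t+1}=w_t,\qquad \zeta_{t+1}=\Big(1-\frac1T\Big)\zeta_t+\frac{u_t}T,\qquad y_t=\Big(\frac{\xi_t}2,\ u_t,\ v_t,\ v_t+\zeta_t\Big).$$
The zero gain has margin $1/2$. The policies $(u,v)=(\pm\xi,0)$ and $(u,v)=(0,\xi)$ are safe forever. Any safe algorithm has $|u_t|\le1$, so $|\zeta_t|\le1$ and $|\zeta_{t+1}-\zeta_t|\le2/T$. With $N=T/2$,
$$\zeta_{N+1}=\frac1T\sum_{t=0}^N\omega_tu_t,\qquad \omega_t=(1-1/T)^{N-t}\in[\tfrac12,1].\tag{11}$$

**Proof of (ii).** Let $M=\lceil\mu T/8\rceil$ and draw one uniform sign $\varsigma$. The cost is $\varsigma\zeta_t/2$ for $N<t\le N+M$, and zero otherwise.

The state $\zeta_{N+1}$ is independent of $\varsigma$. By the speed limit on $\zeta$, the algorithm's expected cost is at least $-M(M-1)/(2T)$.

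Under the policy $(-\varsigma\xi,0)$, every $t>N$ satisfies
$$\mathbb E[\varsigma\zeta_t]=-\mu\big(1-(1-1/T)^{t-1}\big)\le-\mu/4.$$
The regret averaged over $\varsigma$ is therefore at least
$$M\Big(\frac\mu8-\frac{M-1}{2T}\Big)\ge\frac{M\mu}{16}\ge\frac{\mu^2T}{128}.$$

**Proof of (iii).** Let a bar denote the value of a variable on the disturbance sequence $w\equiv1$, averaged over the algorithm's seed.

Fix a seed and $t\ge1$. Let $a$ be the coefficient of $\xi_t=w_{t-1}$ in the affine function $u_t$. By safety, the absolute values of its other coefficients, including the constant, sum to at most $1-|a|$. Thus $u_t\ge2a-1$ when $w\equiv1$. Also,
$$\mathbb E|u_t-\xi_t|\ge\mathbb E[\xi_t(\xi_t-u_t)]=1-a.$$
The same reasoning applies to $v_t$. Averaging over seeds gives
$$\bar u_t\ge1-2\,\mathbb E|u_t-\xi_t|,\qquad \bar v_t\ge1-2\,\mathbb E|v_t-\xi_t|.\tag{12}$$

Use the cost $2^{-10}|u_t-\xi_t|$ for $1\le t\le N$, and put $S=\sum_{t=1}^N\mathbb E|u_t-\xi_t|$. All costs not specified below are zero.

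If $S\ge T/32$, the regret against $(\xi,0)$ is at least $2^{-15}T$.

If $S<T/32$, then (11) and (12) give
$$\bar\zeta_{N+1}\ge\frac{N/2-2S-1}T\ge\frac18.$$
Use the cost $|v_t-\xi_t|$ for $N<t\le N+T/32$. At these stages $\bar\zeta_t\ge1/16$, so safety forces $\bar v_t\le15/16$. By (12), each stage costs at least $1/32$ in expectation. The algorithm pays at least $2^{-10}T$, whereas the policy $(0,\xi)$ pays $2^{-11}T$ in total.

In both cases the regret is at least $2^{-15}T$. The number $S$ is deterministic, so the cost sequence can be fixed before play. The costs are 3-Lipschitz in $y$, and dividing them by $4$ completes the proof. ∎

## 6 Supplementary Proofs for Theorem 2

### 6.1 Proof of Lemma 2

Assumption 1 implies $\mathbb E\langle a,w_t\rangle^2\le\sigma^2\|a\|_2^2$. By (4), independence, and the zero means,
$$|f_t(\Phi)-f_t(\Phi')|\le G\sigma\Big(\sum_s|\Phi_s-\Phi'_s|^2\Big)^{1/2}\le\frac{G\sigma}{\sqrt n}\|\Phi-\Phi'\|.$$
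Hence $\eta\|g_t\|\le\rho/2$.

If all earlier steps have length at most $\rho$, then $\|\Phi^t-\Phi^{t-2^j}\|\le2^j\rho$, so $\|P_t\|\le\rho/2$. Projection is nonexpansive, so induction gives
$$\|\Phi^{t+1}-\Phi^t\|\le\|\eta g_t+P_t\|\le\rho.$$

Let $R_t=\|\Phi^t-V\|^2$. Nonexpansiveness also gives
$$2\langle\eta g_t+P_t,\Phi^t-V\rangle\le R_t-R_{t+1}+\rho^2.\tag{13}$$
For each anchor,
$$2\langle\Phi^t-\Phi^{t-2^j},\Phi^t-V\rangle=\|\Phi^t-\Phi^{t-2^j}\|^2+R_t-R_{t-2^j}.$$
Since $R_t=R_1$ for $t\le1$, we have $\sum_{t=1}^T(R_t-R_{t-2^j})\ge-2^jR_1$. Therefore,
$$2\sum_{t=1}^T\langle P_t,\Phi^t-V\rangle\ge\frac{\mathcal E}{2L}-\frac{R_1}2.$$
Summing (13) and using the convexity of $f_t$, we obtain
$$2\eta\cdot\text{Part ii}\le\frac32R_1+T\rho^2-\frac{\mathcal E}{2L}.$$
Finally, $R_1\le8nd$ by Lemma 1, and $\rho^2\le4\eta^2G^2\sigma^2$. ∎

### 6.2 Proof of Lemma 3

We use dyadic chaining, as in the Rademacher–Menshov inequality. Fix $s$ and $t$. Write $z_r=\Phi^r_s$ and $J=\lceil\log_2s\rceil\le L-1$. Define
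$$a^j_r=2^{-j}\sum_{i=0}^{2^j-1}z_{r-i},\qquad S_j=2^{-j}\sum_{t-2s<r\le t}|z_r-z_{r-2^j}|^2.$$

If $j<J$, then $2^j<s$. For $t-s<r\le t$, Cauchy–Schwarz gives
$$|a^j_r-a^{j+1}_r|=2^{-j-1}\Big|\sum_{i=0}^{2^j-1}(z_{r-i}-z_{r-i-2^j})\Big|\le\tfrac12\sqrt{S_j}.$$
For $0\le\ell<s\le2^J$, it also gives
$$|a^J_t-a^J_{t-\ell}|=2^{-J}\Big|\sum_{i=0}^{\ell-1}(z_{t-i}-z_{t-i-2^J})\Big|\le\sqrt{S_J}.$$

Pass from $z_t=a^0_t$ up to $a^J_t$, across to $a^J_{t-\ell}$, and down to $a^0_{t-\ell}=z_{t-\ell}$. The triangle inequality yields
$$\max_{0\le\ell<s}|z_t-z_{t-\ell}|^2\le\Big(\sum_{j=0}^J\sqrt{S_j}\Big)^2\le L\sum_{j=0}^JS_j.$$

Now sum over $t=1,\dots,T$. Each $r$ lies in at most $2s$ of the windows $(t-2s,t]$, and the increments vanish for $r\le1$. The sum is therefore at most
$$2L\sum_{r=1}^T\sum_{j=0}^{L-1}2^{-j}\,s\,|\Phi^r_s-\Phi^{r-2^j}_s|^2.$$
Summing over $s$ and using $s\le n+s$ proves the lemma. ∎

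### 6.3 Proof of Lemma 4

Let $\delta^a=\Phi^a-\Phi^{a-1}$, so that $\|\delta^a\|\le\rho$ by Lemma 2. The quantity $\Delta_t$ is a norm of the array $(\Phi^t_s-\Phi^{t-\ell}_s)_{s,\ell}$. The reverse triangle inequality gives
$$|\Delta_t-\Delta_r|^2\le\sum_{s=1}^T\max_{0\le\ell<s}\Big|\sum_{t-\ell<a\le t}\delta^a_s-\sum_{r-\ell<a\le r}\delta^a_s\Big|^2.$$
After cancellation, at most $2(t-r)$ terms remain inside the norm. Their indices lie in $(t-s,t]\cup(r-s,r]$. By Cauchy–Schwarz,
$$|\Delta_t-\Delta_r|^2\le2(t-r)\sum_{i=0}^{T-1}\sum_{s>i}\big(|\delta^{t-i}_s|^2+|\delta^{r-i}_s|^2\big).$$
The weights in $\|\cdot\|$ imply $\sum_{s>i}|\delta^a_s|^2\le\rho^2/(i+1)$ for every $a$. Since $\sum_{i<T}1/(i+1)\le L$, the right-hand side is at most $4\rho^2L(t-r)$. ∎

### 6.4 Proof of Lemma 5

Fix $t\le\tau$ and a row $i$. If $\beta_r=1$ for all $1\le r\le t$, then $e_{t,\tau}=0$. Otherwise, let $t_0$ be the last stage $r\le t$ with $\beta_r<1$.

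Either $t_0=t$ or $\beta_t=1$. In both cases,
$$\Psi^t=\Phi^*+(1-\beta_t)(\Phi^{t_0}-\Phi^*),\qquad \Lambda(\sigma\Delta_{t_0}+b)=\beta_{t_0}\le\beta_t.$$
Stages $t_0<r\le t$ contribute nothing to $e_{t,\tau}$, because there $\Psi^r=\Psi^t=\Phi^*$. For $r\le t_0$,
$$\Psi^r-\Psi^t=(1-\beta_r)(\Phi^r-\Phi^{t_0})+(\beta_t-\beta_r)(\Phi^{t_0}-\Phi^*).$$
Split the $i$th coordinate of $e_{t,\tau}$ accordingly as $Z_1+Z_2$. Both are linear forms in the disturbances with deterministic coefficients. The lags $s(r)=\tau-r+1$ are distinct and satisfy $s(r)>t-r\ge t_0-r$.

For $Z_1$, the squared Euclidean norms of the coefficient rows sum to at most
$$\sum_{r=1}^{t_0}\big|\Phi^r_{s(r)}-\Phi^{t_0}_{s(r)}\big|^2\le\Delta_{t_0}^2.$$
Assumption 1 and the Chernoff bound give
$$\Pr\big(|Z_1|>\epsilon\Lambda\sigma\Delta_{t_0}\big)\le2e^{-\epsilon^2\Lambda^2/2}=\frac1{2kT^3}.$$

For $Z_2$, Lemma 4 gives $(\beta_t-\beta_r)^2\le4\Lambda^2\sigma^2\rho^2L\,s(r)$. By (5), the squared $\ell_1$ norms of the coefficient rows sum to at most
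$$4\Lambda^2\sigma^2\rho^2L\sum_ss\,\|\Phi^{t_0}_{s,i}-\Phi^*_{s,i}\|_1^2\le16\Lambda^2\sigma^2\rho^2Ln=b^2.$$
The summands of $Z_2$ are independent and have mean zero. Each is bounded in absolute value by the $\ell_1$ norm of its coefficient row. Hoeffding's inequality gives
$$\Pr\big(|Z_2|>\epsilon\Lambda b\big)\le\frac1{2kT^3}.$$

Outside these two events, $|Z_1+Z_2|\le\epsilon\beta_{t_0}\le\epsilon\beta_t$. A union bound over at most $kT^2$ triples $(i,t,\tau)$ completes the proof. ∎

## 7 Conclusion and Future Work

Under zero-mean disturbances, strong stability can be removed from online control with affine constraints. Safety and the order of the plant limit the effective memory enough to allow $\tilde O(\sqrt{ndT})$ regret with no constraint violation. Biased disturbances make such a uniform guarantee impossible, and so does restricting the algorithm to be affine.

We leave open (i) the joint dependence on the dimensions, which lies between $\sqrt{n+d}$ and $\sqrt{nd}$, (ii) the optimal dependence on $\epsilon$ and $\sigma$, (iii) unknown disturbance laws, and (iv) benchmark controllers of unbounded order.
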